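# A Short Regret Proof for Many-to-one Matching Markets with Uniqueness Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Bandit Learning in Many-to-one Matching Markets with Uniqueness Conditions* gives the decentralized algorithm MO-UCB-D4 a stable regret of order $NK\log(T)/\Delta^2$ under the $\tilde\alpha$-condition. We give a short proof with a single probabilistic step: the last failure of any confidence interval occurs at expected time at most $2NK$. The rest is deterministic counting. The proof keeps the leading constants, removes the $\sqrt{\log T}$ terms and gives an explicit remainder. The original statement needs two qualifications: the constant in its remainder must depend on $K$, and its pseudocode has a factor-of-two discrepancy in the deletion threshold. Counterexamples show that neither qualification can be dropped.

## 1 INTRODUCTION

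Workers on a recruitment platform learn which employers suit them by taking jobs, and each employer has only a few places. One worker's exploration can therefore displace another worker and disturb what the second one learns. A regret analysis has to control how these disturbances spread.

For one-to-one markets, Sankararaman et al. (2021) and Basu et al. (2021) combine upper confidence bounds (UCB) with temporary deletion of arms. The paper named in the abstract, cited below as [BLM], extends this approach to arms with capacities. The proof of its Theorem 3 uses three classes of phases, four random phase indices per agent, two tail estimates, a separate expectation bound for UCB, and a moment recursion imported from Basu et al. (2021).

We replace this machinery with one random time shared by the whole market. After that time, a pigeonhole argument shows that an agent who keeps its stable arm never announces a worse one. Deletion then stops it from announcing a better one. The use of two orders for these two steps is due to Basu et al. (2021). Our contribution is to carry out both steps on a fixed reward sequence, where each takes a paragraph. The only external result used is Hoeffding's inequality. Appendix B contains the whole regret proof.

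## 2 SETTING

There are $N$ agents and $K$ arms. Arm $k$ has a capacity $q_k\ge1$ and a strict ranking $\succ_k$ of the agents, with $N\le\sum_kq_k$. In each round, arm $k$ accepts the best $q_k$ agents who pull it, or all of them if there are fewer. An accepted agent $j$ receives an independent reward from a fixed distribution on $[0,1]$ with unknown mean $\mu_{jk}$. A rejected agent observes the rejection and receives zero. Each agent's means are distinct.

An assignment $m^*$ of agents to arms that respects capacities is *stable* if, whenever $j$ prefers $k$ to $m^*(j)$, arm $k$ is filled with agents it ranks above $j$. We call the agents assigned to $k$ its *stable agents*.

The *loss* of $j$ in a round is $\mu_{j,m^*(j)}-\mu_{jk}$ if $j$ is matched to $k$, and $\mu_{j,m^*(j)}$ if $j$ is unmatched. The regret $R_j(T)$ is the expected total loss in rounds $1,\dots,T$.

Arm $k$ is *inferior* for $j$ if $\mu_{jk}<\mu_{j,m^*(j)}$, and *superior* if $\mu_{jk}>\mu_{j,m^*(j)}$. Put $\Delta_{jk}=|\mu_{j,m^*(j)}-\mu_{jk}|$. Let $\Delta\in(0,1]$ be a lower bound on $\Delta_{jk}$ over the inferior pairs. The minimum gap of [BLM] is one admissible choice.

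## 3 ALGORITHM

MO-UCB-D4 has parameters $\alpha>1$ and $0<\theta\le1/K$. In phase $i=1,2,\dots$, agent $j$ acts as follows.

1. **Regret minimization (RM) block, $2^{i-1}$ rounds.** An arm is *locally deleted* for the rest of the block once it has rejected $j$ in $\lceil\theta2^{i-1}\rceil$ rounds of the block. It is *available* if it is neither locally nor globally deleted. In round $t$, the agent pulls an available arm maximizing
$$\hat\mu_{jk}(t-1)+\sqrt{2\alpha\log t/N_{jk}(t-1)}.$$
2. **Announcement.** The agent *announces* an arm to which it was matched most often in this block.
3. **Communication block, $NK$ rounds.** The agents take turns probing each arm once, while all other agents pull their announced arms. The arms that reject $j$'s probes are *globally deleted* for $j$ in phase $i+1$.

Here $N_{jk}$ and $\hat\mu_{jk}$ are the number and average reward of all RM matches of $j$ with $k$ so far. An arm with no such match has infinite index. Nothing is globally deleted in phase 1, and ties are broken arbitrarily. An agent with no available arm skips the round. [BLM] leaves that case unspecified, and our regret proof does not depend on the choice.

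Our threshold is $\theta$ times the block length, as in the analysis in [BLM, Appendix B.3]. The pseudocode there prints $\lceil\theta2^i\rceil$, which is our algorithm with $\theta$ doubled. Theorem 1 covers that version for $\theta\le1/(2K)$. Proposition 2 shows that it fails for some $\theta<1/K$.

## 4 RESULTS

### 4.1 UNIQUENESS CONDITIONS

We use the $\tilde\alpha$-condition as spelled out in the text following [BLM, Definition 2]. It provides a stable matching $m^*$ and two orders of the arms.

- In the *left order*, every agent prefers its stable arm to all later arms.
- In the *right order*, every arm prefers each of its stable agents to all stable agents of later arms.

Define
$$G_j^*=\{k:\ k\text{ has }q_k\text{ stable agents and ranks all of them above }j\},$$
$$\mathcal B_{jk}=\{j':j'\succ_kj\},\qquad \mathcal W_{jk}=\{j'\in\mathcal B_{jk}:m^*(j')\ne k\}.$$
Thus $G_j^*$ is the set that $j$ deletes globally after everyone announces their stable arms. Note that $m^*(j)\notin G_j^*$.

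Let $\ell(j)$ and $r(j)$ be the positions of $m^*(j)$ in the left and right orders, counted from $0$. Then:

**(L)** If $m^*(j')$ is superior for $j$, then $\ell(j')<\ell(j)$.

**(R)** If $j'\in\mathcal W_{j,m^*(j)}$, then $r(j')<r(j)$.

Put $d=\max\ell+\max r\le2K-2$. We use only stability, (L) and (R), so any other nonnegative integer ranks with these properties may be substituted.

### 4.2 THEORETICAL RESULTS OF REGRET

Set
$$u_i=\frac{10\alpha i}{\Delta^2},\qquad i_0=\min\{i\ge1:(N+2K)u_i<\theta2^{i-1}\},\qquad c_j=K-1+|\mathcal B_{j,m^*(j)}|,$$
$$\Lambda_j=\sum_{k\notin G_j^*\cup\{m^*(j)\}}\frac1{\Delta_{jk}}+\sum_{k\notin G_j^*}\ \sum_{j'\in\mathcal W_{jk}}\frac{\mu_{j,m^*(j)}}{\Delta_{j'k}^2}.$$

**Theorem 1.** *(Regret upper bound) Under the $\tilde\alpha$-condition, if all agents run MO-UCB-D4, then for every agent $j$ and every $T\ge1$,*
$$R_j(T)\le8\alpha\Lambda_j\log T+c_j\log_2T+2^{i_0+d+2}.\tag{1}$$

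Since $\Lambda_j\le NK/\Delta^2$, for fixed $\alpha$ this is $O(NK\log(T)/\Delta^2)$ plus a term independent of $T$.

**Proof Sketch of Theorem 1.** When an arm outside $G_j^*$ rejects $j$, some other agent is matched to an inferior arm (Lemma 1). After the last confidence failure, such matches are rare for agents whose stable arms are available (Lemma 2). By (R), all stable arms become available and inferior announcements stop (Lemma 3). By (L), superior announcements stop as well (Lemma 4). Counting inferior matches then gives (1). The complete proof is in Appendix B.

In our notation, the bound in [BLM, Theorem 3] reads
$$R_j(T)\le8\alpha\Lambda_j\Big(\log T+\sqrt{\tfrac\pi\alpha\log T}\Big)+c_j\log_2T+C\Big(\frac{N^2K^2}{\Delta^2}+\kappa_j2^{i^*}+N^2Ki^*\Big).\tag{2}$$
Here $C$ is the constant hidden in its $O(\cdot)$, and $c_j$ is taken from its Lemma 2. The coefficient $\kappa_j$ depends on the preferences and satisfies $1\le\kappa_j=O(N)$. Also $i^*=\max\{8,i_1,i_2\}$, where
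$$i_1=\min\{i\ge1:(N-1)u_i<\theta2^{i-1}\},\qquad i_2=O(\log(2NK)).$$
The printed collision sum also includes agents with $m^*(j')=k$. Their denominators vanish, and we have omitted them.

**Corollary 1.** *Bound (2) holds with $C=2^{3K+4}$. If $N\ge K$, it also holds with $C=2^{d+8}$.*

## 5 DIFFICULTIES AND SOLUTIONS

**From many random phases to one random time.** The agents' histories depend on one another, which makes their individual settling times awkward to estimate. The accuracy of the first $n$ rewards of a given pair, however, does not depend on the algorithm. For rewards in $[0,1]$, the chance that any interval fails in round $t$ is at most $2NKt^{-3}$. This is small enough to pay for every round up to the last failure.

**From one-to-one to many-to-one.** Capacities are handled by one observation. If $k\notin G_j^*$, the stable agents of $k$ cannot exclude $j$ by themselves. Each rejection can therefore be charged to a visitor from $\mathcal W_{jk}$. No mapping between the two orders is needed.

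## 6 EXAMPLES

The following examples show why the two qualifications are needed. They are proved in Appendix C and play no part in the regret proof.

**Proposition 1.** *Let $N\ge2$, $K=N+1$, $\alpha=2$ and $\theta=1/(2K)$, and fix any deterministic tie-breaking rule. There is a market satisfying the $\tilde\alpha$-condition, with minimum gap at least $1/\mathrm{poly}(N)$, such that $R_N(T)\ge2^N$ for some $T=2^{O(N)}$.*

For this market and horizon, everything on the right of (2) except $C$ is polynomial in $N$. So (2) is false with an absolute constant, and the best constant depending only on $K$ is $2^{\Theta(K)}$. Halving $\theta$ gives the same example for the printed threshold.

**Proposition 2.** *With the printed threshold $\lceil\theta2^i\rceil$, there are a market satisfying the $\tilde\alpha$-condition, parameters $\alpha>1$ and $\theta<1/K$, and a tie-breaking rule for which an agent has regret $\Omega(T)$.*

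## 7 CONCLUSIONS

Once the confidence intervals are valid and the phases are long enough, MO-UCB-D4 settles deterministically, at one level of each order per phase. This proves the regret bound of [BLM] with its original leading constants. It also explains the remainder: each level can cost a phase, and phase lengths double.

## REFERENCES

[BLM] *Bandit Learning in Many-to-one Matching Markets with Uniqueness Conditions.* Manuscript.

P. Auer, N. Cesa-Bianchi and P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.

S. Basu, K. A. Sankararaman and A. Sankararaman (2021). Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. *ICML*. arXiv:2103.07501.

W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

A. Karpov (2019). A necessary and sufficient condition for uniqueness consistency in the stable marriage matching problem. *Economics Letters* 178.

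F. Kong and S. Li (2024). Improved bandits in many-to-one matching markets with incentive compatibility. *AAAI*. arXiv:2401.01528.

L. T. Liu, H. Mania and M. I. Jordan (2020). Competing bandits in matching markets. *AISTATS*. arXiv:1906.05363.

C. Maheshwari, E. Mazumdar and S. Sastry (2022). Decentralized, communication- and coordination-free learning in structured matching markets. *NeurIPS*. arXiv:2206.02344.

A. Sankararaman, S. Basu and K. A. Sankararaman (2021). Dominate or delete: decentralized competing bandits in serial dictatorship. *AISTATS*. arXiv:2006.15166.

Z. Wang, L. Guo, J. Yin and S. Li (2022). Bandit learning in many-to-one matching markets. *CIKM*.

Z. Wang and S. Li (2025). Optimal analysis for bandit learning in matching markets with serial dictatorship. arXiv:2512.06758.

## A RELATED WORKS

Liu et al. (2020) formulated stable regret. Sankararaman et al. (2021) introduced phased global deletion and charged collisions to the exploration of higher-ranked agents. Basu et al. (2021) added local deletion and the induction along the two orders of Karpov's (2019) $\alpha$-condition. Their analysis and its extension in [BLM] are the closest to ours. We keep their order of induction and their division of regret into sub-optimal play, collisions and communication. The index comparison in Lemma 2 is that of Auer et al. (2002). Arguing after the last large deviation of a sample mean is a standard probabilistic device.

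Other logarithmic bounds concern different algorithms. Maheshwari et al. (2022) treat $\alpha$-reducible one-to-one markets, and Wang & Li (2025) treat serial dictatorship. Wang et al. (2022) and Kong & Li (2024) study general many-to-one markets, with a central platform or with agents who observe other agents' matches. These results do not bound the regret of MO-UCB-D4.

The market of Proposition 1 is one-to-one, so it also bears on the polynomial remainder in Basu et al. (2021, Theorem 3). Their schedule differs slightly, and we assert the proposition only for the algorithm of Section 3.

## B ANALYSIS UNDER THE $\tilde\alpha$-CONDITION

### B.1 REJECTIONS AND INFERIOR MATCHES

**Lemma 1.** *Let $k\notin G_j^*$.*

*(a) Arm $k$ is inferior for every agent in $\mathcal W_{jk}$, and for $j$ unless $k=m^*(j)$.*

*(b) Whenever $k$ rejects $j$, it accepts an agent of $\mathcal W_{jk}$ in the same round.*

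*Proof.* (a) If $k$ were superior for $j$ or for an agent ranked above $j$, stability would put $k$ in $G_j^*$.

(b) The arm accepts $q_k$ agents ranked above $j$. Since $k\notin G_j^*$, they are not all stable agents of $k$. ∎

Draw each pair's sequence of RM rewards in advance, and let $\bar X_{jk}(n)$ be the average of the first $n$. Call round $t$ *bad* if
$$|\bar X_{jk}(n)-\mu_{jk}|>\sqrt{2\alpha\log t/n}\quad\text{for some }j,\ k\text{ and }1\le n<t.$$
Let $\tau$ be the supremum of the bad rounds, or $0$ if there are none.

**Lemma 2.** *We have $\mathbb E\tau\le2NK$. If $k$ is inferior for $j$, then among the RM rounds in $(\tau,T]$ in which $m^*(j)$ is available to $j$, at most $1+8\alpha\log T/\Delta_{jk}^2$ match $j$ to $k$.*

*Proof.* Hoeffding's inequality (1963) states that an average of $n$ independent $[0,1]$-valued variables deviates from its mean by more than $x$ with probability at most $2e^{-2nx^2}$. So round $t$ is bad with probability at most $2NKt^{1-4\alpha}\le2NKt^{-3}$, and
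$$\mathbb E\tau\le\sum_{t\ge2}t\cdot2NKt^{-3}\le2NK.$$

Suppose $j$ pulls $k$ in one of the stated rounds $t$, with $n=N_{jk}(t-1)\ge1$. The index of $m^*(j)$ is at least $\mu_{j,m^*(j)}$, and that of $k$ is at most $\mu_{jk}+2\sqrt{2\alpha\log t/n}$. Hence $n\le8\alpha\log T/\Delta_{jk}^2$. Every match increases $n$ by one. ∎

### B.2 CONVERGENCE OF THE ANNOUNCEMENTS

Since $2^i/i$ is nondecreasing, $u_i\ge10i$ and $\theta\le1/K$, every $i\ge i_0$ satisfies
$$(N+2K)u_i<\theta2^{i-1}\qquad\text{and}\qquad10NKi<2^{i-1}.\tag{3}$$
In particular $i\ge4$, and phase $i$, which ends in round $2^i-1+NKi$, lies within $[2^{i-1},2^{i+1})$. For this phase the bound of Lemma 2 is at most $1+8\alpha\log(2^{i+1})/\Delta^2\le u_i$.

Let $p$ be the least $i\ge i_0$ with $2^{i-1}>\tau$. The next two lemmas hold for every reward sequence with $\tau<\infty$.

**Lemma 3.** *In every phase $i\ge p+r(j)$, arm $m^*(j)$ stays available to $j$, and the arm that $j$ announces is neither inferior nor globally deleted for $j$.*

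*Proof.* Induct on $r(j)$, and put $k=m^*(j)$. By (R), the claim holds in phases $i-1$ and $i$ for each $j'\in\mathcal W_{jk}$. (This set is empty if $r(j)=0$.) By Lemma 1(a), $k$ is inferior for $j'$. So $j'$ does not announce $k$ in phase $i-1$, and by Lemma 2 it is matched to $k$ at most $u_i$ times in RM block $i$.

By Lemma 1(b), arm $k$ therefore accepts $j$'s probe in phase $i-1$, and rejects $j$ at most $Nu_i<\theta2^{i-1}$ times in RM block $i$. Thus $k$ stays available.

Local deletion allows each other arm to reject $j$ at most $\theta2^{i-1}+1$ times. By $K\theta\le1$ and (3), the number of matches of $j$ in the block is at least
$$2^{i-1}-(K-1)(\theta2^{i-1}+1)-Nu_i\ \ge\ \theta2^{i-1}-K-Nu_i\ >\ Ku_i.$$
The announced arm is therefore matched to $j$ more than $u_i$ times. An inferior arm is matched at most $u_i$ times by Lemma 2, and a globally deleted arm is not matched at all. ∎

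**Lemma 4.** *In every phase $i\ge p+\max r+\ell(j)$, agent $j$ announces $m^*(j)$.*

*Proof.* Induct on $\ell(j)$. Let $k$ be superior for $j$. By stability, $k$ has $q_k$ stable agents, all ranked above $j$. By (L) and induction, they all announce $k$ in phase $i-1$. So every superior arm is globally deleted for $j$ in phase $i$, and Lemma 3 leaves only $m^*(j)$. ∎

### B.3 PROOF FOR THEOREM 1

The first $p+d$ phases cost at most $2^{p+d+1}$. In every later phase, Lemmas 3 and 4 show that each agent keeps and announces its stable arm, and that $j$ globally deletes exactly $G_j^*$. We count the losses in these later phases up to round $T$.

**Sub-optimal play.** Each $k\notin G_j^*\cup\{m^*(j)\}$ is inferior for $j$ by Lemma 1(a). By Lemma 2, RM matches with $k$ cost at most $1+8\alpha\log T/\Delta_{jk}$.

**Collisions.** By Lemmas 1 and 2, each $k\notin G_j^*$ rejects $j$ in at most
$$\sum_{j'\in\mathcal W_{jk}}\Big(1+\frac{8\alpha\log T}{\Delta_{j'k}^2}\Big)$$
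RM rounds. Each rejection costs $\mu_{j,m^*(j)}$.

**Communication.** In one block, $j$ probes $K-1$ arms other than $m^*(j)$. It is rejected by $m^*(j)$ only when an agent of $\mathcal W_{j,m^*(j)}$ probes that arm. So the block costs at most $c_j$. Block $i$ starts no earlier than round $2^i$, so at most $\log_2T$ blocks have started.

The additive ones sum to at most $NK$. The total loss is therefore at most
$$8\alpha\Lambda_j\log T+c_j\log_2T+NK+2^{p+d+1}.$$
Minimality of $p$ gives $2^p\le2^{i_0}+4\tau$. By Lemma 2 and (3), the last two terms have expectation at most
$$NK+2^{d+1}(2^{i_0}+8NK)\le2^{i_0+d+2}.\qquad∎$$

### B.4 PROOF FOR COROLLARY 1

Let $N\ge2$. Since $u_{i_1+s}\le(1+s)u_{i_1}$, we have $i_0\le i_1+s$ for any integer $s\ge0$ with
$$2^s\ge(1+s)\frac{N+2K}{N-1}.$$
The fraction is at most $2K+2$, so $s=K+4$ works. If $N\ge K$, it is at most $6$, so $s=6$ works. Substitute into (1), using $d\le2K-2$, $i_1\le i^*$ and $\kappa_j\ge1$.

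If $N=1$, no arm is ever deleted. Lemma 2 then gives (1) directly, with remainder $\mathbb E\tau+K\le3K$. ∎

## C PROOFS FOR THE EXAMPLES

### C.1 PROOF FOR PROPOSITION 1

Lemma 3 uses stability only to know that $m^*(j)$ is inferior for the agents in $\mathcal W_{j,m^*(j)}$. It therefore holds for any assignment that respects capacities and has this property and (R), with inferiority and gaps measured from that assignment.

**The market.** All capacities are $1$, and all arms rank the agents $1\succ2\succ\dots\succ N$. Let $s$ be the value of $i_0$ for gap $1/4$, so $2^s=O(N^2\log N)$.

Agent 1 is never rejected, so its actions depend only on its own rewards. Temporarily let two arms pay it exactly $1/2$, and let arm $k=3,\dots,K$ pay it $k/(4K)$. Name the first two arms $1$ and $2$ so that it does not announce arm $1$ in phase $s$. Now change arm $1$ to pay agent 1 the reward $1$ with probability $\varepsilon=2^{-s-2}$, and $1/2$ otherwise.

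Agent $j\ge2$ receives exactly $1$ from arm $j$, $1/2$ from arm $j+1$, and $k/(4K)$ from each other arm $k$.

The matching $m^*(j)=j$ gives everyone their favorite arm. The natural order is both a left and a right order, and the minimum gap is $\varepsilon/2$.

**The cascade.** Apply Lemma 3 to the assignment $j\mapsto j+1$, with $r(j)=j-1$ and gap $1/4$. This is allowed because every $j'<j$ prefers arm $j'+1$ to arm $j+1$. Hence, in each phase $i\ge p+j-1$, agent $j$ announces an arm in $\{j,j+1\}$ that it has not globally deleted.

By Markov's inequality and (3), $\mathbb P(\tau\ge2^{s-1})\le1/4$. Agent 1 sees an RM reward of $1$ in the first $s$ phases with probability at most $2^s\varepsilon=1/4$. So with probability at least $1/2$, we have $p=s$ and agent 1 announces arm $2$ in phase $s$.

On this event, suppose $j<N$ announces arm $j+1$ in phase $s+j-1$. Then agent $j+1$ globally deletes that arm in phase $s+j$, and must announce arm $j+2$. By induction, arm $N$ is globally deleted for agent $N$ in phase $s+N-1$.

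Agent $N$ then loses at least $1/2$ in each of $2^{s+N-2}$ rounds, and its loss is never negative. Taking $T<2^{s+N}$ to be the end of that phase gives $R_N(T)\ge2^{s+N-4}\ge2^N$. ∎

### C.2 PROOF FOR PROPOSITION 2

**The market.** For $v\in\mathbb Z/4\mathbb Z$, take agents $x_v,y_v$ and an arm $b_v$ of capacity $1$. Add an arm $a$ of capacity $4$, so that $N=8$ and $K=5$. Set $\alpha=5/4$ and $\theta=1/6$. The printed threshold is then $\lceil2^{i-1}/3\rceil$.

Arm $a$ ranks all $x$-agents first. Arm $b_v$ ranks $x_v$ first, then $y_v$, then the other $y$-agents, then the other $x$-agents.

Rewards are deterministic, distinct for each agent, and invariant under $v\mapsto v+1$, with
$$\mu_{x_v,a}=\mu_{y_v,b_v}=1,\qquad\mu_{x_v,b_v}=0.$$
The matching $x_v\mapsto a$, $y_v\mapsto b_v$ is stable, and $a,b_0,b_1,b_2,b_3$ is both a left and a right order.

Agent $x_v$ breaks index ties in the order $b_{v+1},b_{v+2},b_{v+3},a,b_v$. Agent $y_v$ uses the order $b_v,b_{v+1},b_{v+2},b_{v+3},a$. Announcement ties favor $a$, except that $x_v$ announces $b_v$ after a block with no matches.

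We show by induction that the following hold at the start of each odd phase $i$:

- no $b$-arm is globally deleted for anyone;
- $x_v$ has had no RM match with any $b_w$, $w\ne v$;
- if $i>1$, arm $a$ is globally deleted for the $y$-agents.

They hold for $i=1$.

**Odd phases.** The $y$-agents pull only $b$-arms. (In phase 1 this follows from the tie rule.) By symmetry they occupy all four in every round. Agent $x_v$ pulls $b_{v+1},b_{v+2},b_{v+3}$ in turn, since their indices are infinite, and is always rejected. Three thresholds cover the whole block. So $x_v$ has no match and announces $b_v$, while the $y$-agents announce $b$-arms.

**Even phases.** All $b$-arms are now globally deleted for the $y$-agents, who therefore announce $a$. Agent $x_v$ has only $a$ and $b_v$ available, and neither rejects it.

In phase 2 it pulls each once. After that, it pulls $b_v$ only when $b_v$ has fewer matches than $a$. So $a$ is a most matched arm in phases 2 and 4.

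In a phase $i\ge6$, pulling $b_v$ requires $N_{x_v,b_v}(t-1)\le\frac52\log t$, because the index of $a$ exceeds $1$. The number of such pulls is at most
$$1+\tfrac52\log\big(2^i+40(i-1)\big)\le2^{i-2}.$$
Indeed, the left side is below $15$ at $i=6$ and grows by at most $\frac52\log2$ per step.

Thus everyone announces $a$ in every even phase, which restores the three conditions. Agent $x_v$ loses $1$ in every round of every odd RM block, and its loss is never negative. Its regret is $\Omega(T)$. ∎
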